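# Solo: Distributing Ridge Regression with One Vector per Worker

Claude

*Autonomous unpublished manuscript*

## Abstract

Loco distributes ridge regression by splitting the features at random among $K$ workers, which then exchange random projections of their blocks. We ask how much of this exchange is needed once the split is random. Let $\ell$ be the largest ridge leverage score of a feature, and suppose that $K\ell$ is small by two logarithmic factors. We give an algorithm, Solo, in which each worker sends a single vector once and the coefficients have squared relative error $O(K\ell^2)$. This rate is optimal in the worst case: for designs of rank $r$, no one-round protocol improves on it with $cr^2$ bits per worker. Random projections cannot get below order $\ell$, even if they retain half of each block. Iterating Solo gives a contraction factor $\tilde O(\sqrt K\ell)$, compared with $\tilde O(K\ell)$ for averaged local Newton steps.

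## 1 Introduction

When a regression problem has too many features for one machine, it is natural to give each of $K$ workers a block of columns. The blocks are correlated, so a worker's coefficients depend on data which it does not hold. Loco (Heinze et al., 2014) deals with this in two randomized steps. The $p$ features are partitioned at random into blocks of size $\tau=p/K$, and each worker then broadcasts a random projection of its block.

The analysis of Loco attributes its accuracy to the second step. However, the first step is also a dimensionality reduction, since each block is a uniform sample of the columns. This sample can be much larger than the projection: in one simulation of Heinze et al., a worker holds 12,500 raw features and 1,375 random ones. Moreover, the $K$ samples use every column exactly once, so their errors sum to zero.

This raises two questions. (1) How much must be communicated once the partition is random? (2) Is a random projection the right thing to send?

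We answer both when no single feature has much influence, as measured by the largest ridge leverage score $\ell$. For a design of rank $r$ with evenly spread leverage, $\ell=O(r/p)$. The worst-case squared relative error of the coefficients is then as follows.

| Message of each worker | Squared relative error |
|---|---|
| None | $\Theta(K\ell)$ |
| A random projection with at most $\tau/2$ columns | $\Omega(\ell)$ |
| One vector (Solo) | $O(K\ell^2)$ |
| Anything of at most $cr^2$ bits | $\Omega(K\ell^2)$ |

Since $K\ell$ is small, one well-chosen vector is more accurate than a projection of half the block. Longer messages then give no better rate until they are comparable in size to an $r\times r$ Gram matrix.

**Outline and Contribution.** In §2 we review related work, and in §3 we describe the problem and the obstacle to plain averaging. In §4 we present Solo. In §5 we state its error bound, a version which holds for all responses at once, and the lower bounds. All proofs are in the Supplementary Information.

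## 2 Related work

**Distributing the features.** The guarantees for Loco and Dual-Loco (Heinze et al., 2016) are governed by the distortion $\tilde O(\sqrt{r/s})$ of $s$ random features. Kacham and Woodruff (2022) prove lower bounds for oblivious sketches followed by a prescribed ridge solver. Our lower bound for projections permits any use of the messages. DECO (Wang et al., 2016) exchanges full Gram matrices. Bit lower bounds with distributed features are known for covariance estimation (Rahmani et al., 2025) and interactive sparse regression (arXiv:2612.12417). Those results concern population parameters, whereas our target is the full-data ridge solution.

**Averaging local solutions.** Splitting the columns in the dual problem is algebraically the same as splitting the rows in the primal. The closest earlier work therefore concerns row-wise distribution. Shamir et al. (2014) use the cancellation of first-order errors in their analysis of DANE. In our notation this argument gives relative error $\tilde O(K\ell)$. GIANT (Wang et al., 2018) has contraction factor $\tilde O(\sqrt\ell+K\ell)$, with ordinary leverage scores. Second-order expansions of averaged estimators are studied by Rosenblatt and Nadler (2016) and Chen and Peng (2021).

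**Bias correction.** Zhang et al. (2013) remove the leading bias of averaging by subsampling. The bias of an inverted sketch is treated by Dereziński and Mahoney (2019), Dereziński et al. (2021) and Niu et al. (2025). An average of $K$ independent debiased sketches of size $\tau$ still has a first-order error of size $\sqrt\ell$. Solo removes both the bias and the first-order error. Its relative error $\sqrt K\ell$ is smaller than both $K\ell$ and $\sqrt\ell$.

Our local solver combines three known devices: a Neumann iteration with fresh samples (Agarwal et al., 2017), the estimator of Raj (1956) for sampling without replacement, and cross-fitting (Chernozhukov et al., 2018). To our knowledge, the non-asymptotic rate $\sqrt K\ell$ and its optimality are new.

## 3 Problem Setting and Notation

Let $X\in\mathbb R^{n\times p}$ have columns $x_j$ and rank $r\ge1$, and let $Y\in\mathbb R^n$. For $\lambda>0$, the ridge solution $\beta^{\rm rr}$ minimizes
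$$f(\beta)=n^{-1}\|Y-X\beta\|^2+\lambda\|\beta\|^2 .$$
In dual form,
$$A=XX^\top+n\lambda I,\qquad \alpha=A^{-1}Y,\qquad \beta^{\rm rr}=X^\top\alpha .$$
We write $G_F=\sum_{j\in F}x_jx_j^\top$ and
$$\ell=\max_j x_j^\top A^{-1}x_j .$$
Norms are Euclidean or spectral, and $\|V\|_{L^q}=(\mathbb E\|V\|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants.

**Feature-wise distribution.** The features are partitioned uniformly at random into $K\ge2$ blocks $\mathcal P_1,\dots,\mathcal P_K$ of size $\tau$. Worker $k$ holds $Y$ and the columns $X_k$ indexed by $\mathcal P_k$. It must return the coefficients of those columns.

**The partition as a sketch.** Worker $k$ can estimate $A$ by $KG_{\mathcal P_k}+n\lambda I$. Without any communication it can return
$$\widehat\beta^{\,0}_k=X_k^\top(KG_{\mathcal P_k}+n\lambda I)^{-1}Y ,$$
which is its local ridge solution with response $Y/K$ and penalty $\lambda/K$.

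The relative errors $\Delta_k=A^{-1/2}(KG_{\mathcal P_k}-XX^\top)A^{-1/2}$ sum to zero. Averaging the local dual solutions therefore leaves the error
$$\frac1K\sum_k(I+\Delta_k)^{-1}-I=\frac1K\sum_k\Delta_k(I+\Delta_k)^{-1}\Delta_k .$$
This is of second order. However, every term on the right is positive semi-definite, so the terms cannot cancel one another. We need a local estimate with the same first-order error and a nearly centred remainder.

## 4 Algorithm

**Algorithm 1** (Solo)

*Input:* data $X,Y$; number of blocks $K$; parameters $\lambda,L$.

1. Permute the features uniformly at random and cut the list into $\mathcal P_1,\dots,\mathcal P_K$.
2. Each worker $k$ cuts $\mathcal P_k$ into consecutive quarters $\mathcal Q_1,\dots,\mathcal Q_4$.
3. It runs `LocalSolve` on the four cyclic shifts of $(\mathcal Q_1,\dots,\mathcal Q_4)$ and averages the results to obtain $\alpha_k$.
4. It sends $\alpha_k$ and receives $\bar\alpha=K^{-1}\sum_l\alpha_l$.
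5. It returns $\widehat\beta_k=X_k^\top\bar\alpha$.

*Output:* $\widehat\beta^{\rm solo}=[\widehat\beta_1,\dots,\widehat\beta_K]$.

**Input.** The integer $L$ is the number of bias-correcting steps. We assume that $4L$ divides $\tau$. This can be arranged by appending zero columns, which changes neither $A$ nor $\ell$.

**Step 3.** Given four quarters in order, `LocalSolve` forms batches $F_0,\dots,F_T$, where $T=L+2$. The first quarter is $F_0$. The second is cut into $L$ equal batches $F_1,\dots,F_L$. The third and fourth are $F_{T-1}$ and $F_T$.

With $F_{<t}=F_0\cup\dots\cup F_{t-1}$, put
$$\widehat A_t=n\lambda I+G_{F_{<t}}+\frac{p-|F_{<t}|}{|F_t|}\,G_{F_t}.$$
Features already seen enter exactly, and the new batch represents all the others. The routine computes
$$a_0=\widehat A_0^{-1}Y,\qquad a_t=a_{t-1}+\widehat A_0^{-1}\big(Y-\widehat A_ta_{t-1}\big),\quad 1\le t\le T,$$
and returns $a_T$.

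The small batches reduce the bias geometrically, and the third quarter suppresses the noise which they introduce. The last quarter determines the first-order error. Each feature lies in the last quarter of exactly one run, so these first-order errors cancel.

**Computational, memory and communication costs.** A worker factorizes four ridge systems with $\tau/4$ features each and solves each for $L+3$ right-hand sides. The remaining work is $O(Ln\tau)$. It stores no features from other workers and needs no leverage scores. Step 4 is a single sum of vectors in $\mathbb R^n$.

## 5 Analysis

In the upper bounds $X$ and $Y$ are fixed, and the only randomness is the permutation in Step 1.

**Assumption 1.** For a given $\delta\in(0,1)$,

- (A1) $L\ge\log_2(rK/\delta)$;
- (A2) $K\ell L^2\le2^{-10}$.

There are two simple ways for (A2) to hold. If $\ell\le Cr/p$, it asks that $\tau\gtrsim rL^2$.

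Alternatively, suppose that the columns are standardized, so that $\|x_j\|^2=n$. Then $A\succeq x_jx_j^\top+n\lambda I$ gives $\ell\le1/(1+\lambda)$. Thus $\lambda\gtrsim KL^2$ suffices, whatever the correlations. Heinze et al. (2014) work with standardized columns, and their assumptions yield $\lambda\ge c\lambda_J/5$ for an eigenvalue $\lambda_J$ of the covariance matrix. In their setting, $K\ell$ is therefore at most the prefactor $5K/(c\lambda_J)$ of their main bound.

**Theorem 1.** *Under Assumption 1 there is an event $\Omega$ of probability at least $1-\delta$ such that, for every fixed $Y$,*
$$\mathbb E\big[\|\widehat\beta^{\rm solo}-\beta^{\rm rr}\|^2\,1_\Omega\big]\le CK\ell^2\,\|\beta^{\rm rr}\|^2 .$$
*The estimator without communication satisfies*
$$\mathbb E\big[\|\widehat\beta^{\,0}-\beta^{\rm rr}\|^2\,1_\Omega\big]\le2K\ell\,\|\beta^{\rm rr}\|^2 .$$

The error bounds contain no logarithm and no condition number. For standardized columns the relative error of Solo is $O(\sqrt K/\lambda)$, and the rank enters only through $L$.

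The map $\Phi:Y\mapsto\bar\alpha$ is linear. At the cost of logarithmic factors it is accurate for all responses simultaneously, so it can be reused without moving any data.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$,*
$$\|A^{1/2}\Phi A^{1/2}-I\|\le\rho:=C\sqrt K\,\ell\,L^{3/2}.$$
*On this event, for all $Y$ and $i\ge1$, the iterates $\alpha^{(0)}=0$, $\alpha^{(i)}=\alpha^{(i-1)}+\Phi(Y-A\alpha^{(i-1)})$ satisfy*
$$\|X^\top\alpha^{(i)}-\beta^{\rm rr}\|^2\le\rho^{2i}f(\beta^{\rm rr})/\lambda .$$

Computing $\alpha^{(i)}$ takes $2i-1$ exchanges of one vector. The first statement uses only that $A$ is a multiple of the identity plus a randomly partitioned sum of rank-one matrices. It therefore also applies to row-wise distribution, with $\ell$ the largest ridge leverage of a row. There it improves the factor $\tilde O(K\ell)$ of averaged Newton steps by $\sqrt K$, with the same communication per iteration.

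**Definition 1.** In a *one-round protocol*, $Y$, $\lambda$, the partition and a random seed are public. Worker $k$ broadcasts a message $M_k$ computed from $X_k$ and the public information. It then computes $\widehat\beta_k$ from these and all the messages. The protocol uses $b$ bits if each $M_k$ takes at most $2^b$ values. It is a *projection protocol* if $M_k=X_k\Pi_k$, sent exactly, where the $\Pi_k$ are determined by the public information and have at most $\tau/2$ columns.

Loco is a projection protocol whenever it compresses each block by a factor of two or more.

**Theorem 3.** *Let $K\ge2$, $\lambda>0$, $r\ge C\log p$ and $\tau\ge Cr$. There are a response $Y\in\mathbb R^r$ and a random design $X\in\mathbb R^{r\times p}$, independent of the partition, with the following property. For each protocol of a type listed below, with probability at least $c$, both $\ell\le Cr/p$ and*
$$\frac{\|\widehat\beta-\beta^{\rm rr}\|^2}{\|\beta^{\rm rr}\|^2}\ \ge\ c\cdot
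\begin{cases}
Kr/p&\text{(a) if no messages are sent,}\\
r/p&\text{(b) for a projection protocol,}\\
K(r/p)^2&\text{(c) for a one-round protocol with } b\le cr^2 .
\end{cases}$$

For a small fixed $\delta$ and $\tau\gtrsim rL^2$, the designs with $\ell\le Cr/p$ satisfy (A2). Both rates in Theorem 1 are therefore optimal up to constants. By (b), the squared error of every projection protocol is larger than that of Solo by a factor of order at least $\tau/r$.

The threshold in (c) is also of the right order, up to the length of a machine word. Here $n=r$, so Solo sends $r$ numbers, while the $r(r+1)/2$ entries of each $X_kX_k^\top$ determine the exact solution. Rounding the messages of Solo to $b'$ significant bits moves its output by at most $2^{1-b'}\|X\|\max_k\|\alpha_k\|$.

## 6 Discussion

When leverage is small, a random partition already gives each worker a good picture of the whole design. One vector per worker is then enough to cancel the first-order errors and average out the second-order ones.

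The result has limits. It needs a random partition, so it does not cover blocks fixed by ownership of the data. The message of Solo depends on $Y$ and $\lambda$, whereas a random projection can be reused during cross-validation. Our constants are large, and we have not run experiments. We do not know whether the factor $L^2$ in (A2) can be reduced, or whether Theorem 2 is optimal beyond one round.

# Supplementary Information

## SI.1 Proofs of main results

**Proof roadmap.** We split the error of one run into a linear term and a small, nearly centred remainder. The linear terms cancel exactly. A symmetrization lemma shows that the remainders average as if the blocks were independent. For the lower bounds, we construct a design on which accurate coefficients reveal a vector that the messages leave uncertain. The cited concentration bounds are stated in SI.2.

### SI.1.1 Upper bounds

Put
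$$v_j=A^{-1/2}x_j,\qquad B_F=\sum_{j\in F}v_jv_j^\top,\qquad B=B_{\{1,\dots,p\}}\preceq I,\qquad z=A^{1/2}\alpha .$$
Then $\|v_j\|^2\le\ell$, $\langle v_j,z\rangle=\beta^{\rm rr}_j$ and $z^\top Bz=\|\beta^{\rm rr}\|^2$. For every $a\in\mathbb R^n$,
$$\|X^\top a-\beta^{\rm rr}\|\le\|A^{1/2}(a-\alpha)\|.\tag{1}$$

Consider one run of `LocalSolve`. Let $E_t=A^{-1/2}\widehat A_tA^{-1/2}-I$, $\kappa=4K\ell$ and $\kappa_t=p\ell/|F_t|$. Thus $\kappa_t=L\kappa$ for $1\le t\le L$, and $\kappa_t=\kappa$ otherwise. By (A2), $\kappa L^2\le2^{-8}$.

Call the run *regular* if $\|E_t\|\le4\sqrt{\kappa_tL}$ for every $t$. These thresholds are at most $1/4$.

**Lemma 4.** *Let $\mathbb E_t$ denote expectation given $F_0,\dots,F_{t-1}$. Then $\mathbb E_tE_t=0$. For any matrix $M$ and vector $w$ determined by those batches,*
$$\mathbb E_t\|ME_tw\|^2\le\frac p{|F_t|}\sum_j\|Mv_j\|^2\langle v_j,w\rangle^2,\qquad \mathbb E_t\|E_tw\|^2\le\kappa_t\,w^\top Bw .\tag{2}$$
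*The run is regular with probability at least $1-\delta/(8K)$.*

*Proof.* Let $U$ be the set of the $N$ features outside $F_{<t}$, and let $s=|F_t|$. Conditionally, $F_t$ is a uniform $s$-subset of $U$, and $E_t=(N/s)B_{F_t}-B_U$. This has mean zero. For any vectors $y_j$, the variance formula for sampling without replacement gives
$$\mathbb E_t\Big\|\frac Ns\sum_{j\in F_t}y_j-\sum_{j\in U}y_j\Big\|^2\le\frac Ns\sum_{j\in U}\|y_j\|^2 .$$
Taking $y_j=Mv_j\langle v_j,w\rangle$ proves (2).

Next, $E_t$ is the sum over $j\in F_t$ of the centred matrices $(N/s)v_jv_j^\top-B_U/s$. Each is a difference of two positive semi-definite matrices of norm at most $\kappa_t$. Their second moments sum to at most $\kappa_tB$, and they act on the $r$-dimensional span of the $v_j$. By Lemma 10(i), a run is irregular with probability at most $2r(L+3)e^{-6L}$. Since $r\le\delta2^L/K$, this is at most $\delta/(8K)$. ∎

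Let $\Omega$ be the event that all $4K$ runs are regular, so that $\mathbb P(\Omega)\ge1-\delta/2$.

Set $H=(I+E_0)^{-1}$ if $\|E_0\|\le4\sqrt{\kappa L}$, and $H=I$ otherwise. Let $D=I-H$, which equals $HE_0$ or $0$. In either case,
$$\|H\|\le\tfrac43,\qquad\|Dw\|\le\tfrac43\|E_0w\|,\qquad\|D\|\le\nu:=\tfrac{16}3\sqrt{\kappa L}\le\frac1{3\sqrt L}.\tag{3}$$
Define
$$e_0=-Dz,\qquad e_t=De_{t-1}-HE_t(z+e_{t-1}).\tag{4}$$
On a regular run, $e_t=A^{1/2}(a_t-\alpha)$. These vectors are linear in $z$, so we may define a random matrix $R$ by
$$Rz=e_T+E_Tz=De_{T-1}+DE_Tz-HE_Te_{T-1}.\tag{5}$$

**Lemma 5.** *For every fixed $z$,*
$$\|Rz\|_{L^2}\le10\kappa\sqrt{z^\top Bz},\qquad\|\mathbb E Rz\|\le\frac{3\kappa}K\sqrt{z^\top Bz}.$$

*Proof.* If $z^\top Bz=0$, then every $E_tz$ vanishes and so does $Rz$. Otherwise, normalize so that $z^\top Bz=1$. Write $s_t=\|e_t\|_{L^2}$ and $d_t=\|De_t\|_{L^2}$.

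By (2) and (3), $s_0\le\frac43\sqrt\kappa$. The second term of the recursion (4) is conditionally centred, so
$$s_t^2\le\nu^2s_{t-1}^2+\tfrac{16}9\kappa_t(1+s_{t-1})^2 .$$
If $s_{t-1}^2\le3L\kappa$, then $s_{t-1}\le0.11$ and the right side is at most $\kappa/3+2.2\kappa_t$. By induction,
$$s_t^2\le3\kappa_t\quad\text{for all }t.\tag{6}$$

By (2) and (3) again, $\mathbb E\|Dv_j\|^2\le\frac{16}9\kappa\ell$. For $t\ge1$, apply the first bound in (2) with $M=D$ and $w=z$, and take expectations. This gives
$$\|DE_tz\|_{L^2}\le\tfrac43\sqrt{\kappa\kappa_t}.\tag{7}$$

Now multiply (4) by $D$, which commutes with $H$. Since $\nu s_{t-1}\le\sqrt{\kappa/3}$,
$$d_t\le\nu d_{t-1}+\tfrac{16}9\sqrt{\kappa\kappa_t}+\tfrac43\nu\sqrt{\kappa_t}\,s_{t-1}\le\nu d_{t-1}+3\sqrt{\kappa\kappa_t}.$$
We have $d_0\le\nu s_0\le8\kappa\sqrt L$, and hence $d_t\le8\kappa\sqrt L$ for all $t$. At $t=T-1$ we have $\kappa_t=\kappa$, so the same inequality gives $d_{T-1}\le6\kappa$.

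Together with (2), (6) and (7), this bounds the three terms of (5) in $L^2$ by $6\kappa$, $\frac43\kappa$ and $\frac43\sqrt3\,\kappa$. Their sum is less than $10\kappa$.

Finally, $D$ and $H$ depend only on $F_0$. Repeated conditioning in (4) gives $\mathbb ERz=\mathbb Ee_T=\mathbb E[D^{L+2}e_0]$. Its norm is at most $\nu^{L+1}d_0\le3\kappa\,3^{-L}\le3\kappa/K$. ∎

**Lemma 6 (Symmetrization over a partition).** *Let $\varphi$ map ordered blocks into a normed space, let $q\ge1$, and let $\epsilon_k$ be independent random signs, independent of the blocks. Then*
$$\Big\|\sum_k\big(\varphi(\mathcal P_k)-\mathbb E\varphi(\mathcal P_k)\big)\Big\|_{L^q}\le20\,\Big\|\sum_k\epsilon_k\varphi(\mathcal P_k)\Big\|_{L^q}.$$

*Proof.* Let $\sigma$ be the norm on the right. By Jensen's inequality, every signed subsum has norm at most $\sigma$. For $K=2$ the claim follows from the triangle inequality.

For $K\ge3$, divide the indices into at most five groups of size at most $K/3$. It suffices to bound the centred sum over a group of size $s\le K/3$ by $4\sigma$.

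Let $\mathcal U,\mathcal U'$ be independent uniform lists of $s$ disjoint ordered blocks. Choose a third such list $\mathcal U''$ uniformly among those disjoint from both. This is possible because $3s\tau\le p$. The law of $(\mathcal U,\mathcal U'')$ is invariant under permutations of the features, so it is uniform on pairs of disjoint lists. The same holds for $(\mathcal U',\mathcal U'')$.

Write $\Sigma,\Sigma',\Sigma''$ for the sums of $\varphi$ over the three lists. Exchanging the $k$-th blocks of $\mathcal U$ and $\mathcal U''$ preserves their joint law. We may therefore insert random signs in $\Sigma-\Sigma''$, which gives $\|\Sigma-\Sigma''\|_{L^q}\le2\sigma$. Likewise $\|\Sigma'-\Sigma''\|_{L^q}\le2\sigma$. By Jensen's inequality,
$$\|\Sigma-\mathbb E\Sigma\|_{L^q}\le\|\Sigma-\Sigma'\|_{L^q}\le4\sigma .\qquad∎$$

**Proof of Theorem 1.** In the run which ends with $\mathcal Q_4$,
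$$E_T=B_{\mathcal Q_1}+B_{\mathcal Q_2}+B_{\mathcal Q_3}+(4K-3)B_{\mathcal Q_4}-B .$$
The average over the four shifts is $KB_{\mathcal P_k}-B=\Delta_k$, and $\sum_k\Delta_k=0$.

Let $\bar R_k$ be the average of the four matrices $R$ of worker $k$. It is the same function of the ordered block for every $k$. By (5), on $\Omega$,
$$A^{1/2}(\bar\alpha-\alpha)=\frac1K\sum_k\bar R_kz .\tag{8}$$
We have $\|\sum_k\epsilon_k\bar R_kz\|_{L^2}=\sqrt K\|\bar R_1z\|_{L^2}$. By Lemmas 5 and 6, the right side of (8) has $L^2$ norm at most
$$\Big(\frac{200\kappa}{\sqrt K}+\frac{3\kappa}K\Big)\|\beta^{\rm rr}\|\le C\sqrt K\,\ell\,\|\beta^{\rm rr}\| .$$
With (1), this proves the first bound.

For the second, $\Delta_k$ is also the average of the four matrices $E_0$ of worker $k$, so $\|\Delta_k\|\le1/4$ on $\Omega$. Let $y_k=(I+\Delta_k)^{-1}\Delta_kz$. Since $KB_{\mathcal P_k}\preceq I+\Delta_k$, on $\Omega$ we have
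$$\|\widehat\beta^{\,0}_k-\beta^{\rm rr}_k\|^2=y_k^\top B_{\mathcal P_k}y_k\le\frac4{3K}\|\Delta_kz\|^2 .$$
The proof of (2), with a batch of size $\tau$, gives $\mathbb E\|\Delta_kz\|^2\le K\ell\|\beta^{\rm rr}\|^2$. Summing over $k$ completes the proof. ∎

**Proof of Theorem 2.** On a regular run, $\|D\|\le1/3$ and $\|HE_t\|\le1/3$. Hence (4) gives $\|e_t\|\le\|z\|$ for all $t$ and $z$. For $t\in\{T-1,T\}$, both $\|E_t\|$ and $\|HE_t\|$ are at most $\nu$. Thus $\|e_{T-1}\|\le3\nu\|z\|$, and (5) gives $\|R\|\le7\nu^2\le C\kappa L$.

Let $R^\circ$ equal $R$ on regular runs and $0$ otherwise. By Lemmas 4 and 5 and the Cauchy–Schwarz inequality,
$$\|\mathbb ER^\circ\|\le\frac{3\kappa}K+10\kappa\sqrt{\frac{\delta}{8K}}\le\frac{C\kappa}{\sqrt K}.$$

Let $\bar R_k^\circ$ be the average of $R^\circ$ over the runs of worker $k$. These matrices act on the span of the $v_j$. Apply Lemma 6 in the spectral norm with $q=L+1$, and then Lemma 10(ii) conditionally on the blocks. We obtain
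$$\Big\|\frac1K\sum_k\bar R^\circ_k\Big\|_{L^q}\le\frac{C\kappa L^{3/2}}{\sqrt K}.$$
By Markov's inequality, twice this bound is exceeded with probability at most $2^{-q}\le\delta/2$. On $\Omega$, equation (8) identifies this average with $A^{1/2}\Phi A^{1/2}-I$. This proves the first claim.

Each iteration multiplies $A^{1/2}(\alpha^{(i)}-\alpha)$ by $I-A^{1/2}\Phi A^{1/2}$. The initial squared norm is $Y^\top A^{-1}Y=f(\beta^{\rm rr})/\lambda$. The second claim now follows from (1). ∎

### SI.1.2 Lower bounds

We use two standard facts, whose short proofs we include.

**Lemma 7.** *If $Z$ is a standard Gaussian vector and $M$ is a function of $Z$ with at most $2^b$ values, then $\mathbb E\|\mathbb E[Z\mid M]\|^2\le2b\ln2$.*

*Proof.* Suppose a value of $M$ has probability $\pi$ and conditional mean $\zeta$. Jensen's inequality gives $e^{\|\zeta\|^2}\le\pi^{-1}\mathbb Ee^{\langle\zeta,Z\rangle}=\pi^{-1}e^{\|\zeta\|^2/2}$. Thus $\|\zeta\|^2\le2\ln(1/\pi)$, and the average is at most twice the entropy of $M$. ∎

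**Lemma 8.** *Suppose that $\mathbb E\|V-\mathbb E[V\mid\mathcal F]\|^2\ge s^2/10$ and $\mathbb E\|V\|^4\le9s^4$. Then every $\mathcal F$-measurable $\widehat V$ satisfies*
$$\mathbb P\big(\|\widehat V-V\|^2\ge s^2/40\big)\ge c_1:=1/28800 .$$

*Proof.* Let $V'$ be a conditionally independent copy of $V$ given $\mathcal F$. The variable $\|V-V'\|^2$ has mean at least $s^2/5$ and second moment at most $144s^4$. By the Paley–Zygmund inequality it is at least $s^2/10$ with probability at least $2c_1$. On that event, $V$ or $V'$ has squared distance at least $s^2/40$ from $\widehat V$. The two possibilities are equally likely. ∎

**The design.** Let $h=\lfloor\eta r\rfloor$ and $m=r-1-h$. We first choose a small absolute constant $\eta$, and then take the constant $C$ of Theorem 3 large. In particular, $\omega=\sqrt\eta+\sqrt{r/p}$ can be made as small as required. Below, $C_1$ denotes absolute constants which do not depend on these choices.

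Divide the features into $m$ fixed clusters, with sizes $N_1,\dots,N_m$ differing by at most one. Let $J\in\{0,1\}^{p\times m}$ be their indicator matrix. Draw independently $w\sim\mathcal N(0,mI_m)$, a standard Gaussian $\xi\in\mathbb R^p$, and a standard Gaussian $W\in\mathbb R^{p\times h}$. For a large scalar $t$, set
$$u=Jw+\xi,\qquad X=t\,[u,J,W]^\top,\qquad Y=(1,0,\dots,0)^\top .$$

Let $Q$ project onto the orthogonal complement of the columns of $J$, and put
$$S=W^\top Q\xi,\qquad\gamma=(W^\top QW)^{-1}S,\qquad g=Q(\xi-W\gamma).$$
The vector $g$ is the residual of $u$ after regression on $[J,W]$. As $t\to\infty$, the vector $t\beta^{\rm rr}$ converges almost surely to the minimum-norm solution of $[u,J,W]^\top\beta=Y$. That solution is $\beta^\circ=g/\|g\|^2$. We measure the error of worker $k$ by
$$\varepsilon_k=\sqrt K\,\|t\widehat\beta_k-\beta^\circ_k\|/\|\beta^\circ\| .$$

A *cell* is a nonempty intersection of a block $l$ with a cluster $i$. Let $n_{li}$ be its size and $\chi_{li}$ its indicator vector, scaled to unit length. Let $Q_l$ be the projection on $\mathbb R^{\mathcal P_l}$ which subtracts the mean of each cell. Let $\theta_l$ have entries $\langle\chi_{li},Q\xi\rangle$, and let $Z_l$ have rows $\chi_{li}^\top W$. Writing $u_l,\xi_l,g_l,W_l$ for the rows in block $l$, we have
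$$S=\sum_l\big(W_l^\top Q_l\xi_l+Z_l^\top\theta_l\big).\tag{9}$$

Given the partition, the entries of $\theta_l$ are independent centred Gaussians with variances $1-n_{li}/N_i$. A given block misses a given cluster with probability at most $e^{-\tau/(2m)}\le0.1$. Hence
$$\mathbb E\|\theta_l\|^2\ge m(0.9-1/K)\ge0.4m .\tag{10}$$

Worker $l$ knows little about $\theta_l$. Its $i$-th entry is uncorrelated with $Q_lu_l$ and with the other clusters. Its covariance with $\langle\chi_{li},u\rangle$ lies in $[0,1]$, and the latter variable has variance at least $m$. Let $\mathcal T_l$ consist of the public information, $u_l$ and $Q_lW_l$, and put $\mu_l=\mathbb E[\theta_l\mid\mathcal T_l]$. Gaussian conditioning gives
$$\mathbb E\|\mu_l\|^2\le1,\qquad\mathbb E[\theta_l\theta_l^\top\mid\mathcal T_l]\preceq(1+\|\mu_l\|^2)I .\tag{11}$$

**Lemma 9.** *With probability at least $1-c_1/16$ we have $\ell\le C_1r/p$. Moreover, each worker $k$ can compute estimates $\widehat S$ and $\widehat\theta$ from $X_k$, $\widehat\beta_k$ and the public information such that, outside an event of probability $c_1/2$, the condition $\varepsilon_k\le1/8$ implies*
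$$\|\widehat S-S\|\le C_1\big(p\,\varepsilon_k+\omega\sqrt{mh}\big),\qquad\|\widehat\theta-\theta_k\|\le C_1\big(\sqrt\tau\,\varepsilon_k+\omega\sqrt m\big).\tag{12}$$

*Proof.* The ridge leverage scores are at most the diagonal entries of the projection onto the columns of $[u,J,W]$. This projection is the sum of those onto $J$ and $Q[\xi,W]$. The first has diagonal entries $1/N_i\le2r/p$. By Lemma 10(iii) and $r\ge C\log p$, with the stated probability $Q[\xi,W]$ has squared row norms at most $C_1r$ and singular values at least $\sqrt p/2$. This proves the first claim.

Let $\chi_k$ have columns $\chi_{ki}$. Note that $\|g\|^2$ is chi-squared with $p-r+1$ degrees of freedom. By Lemma 10(iii), all of the following hold outside an event of probability $C_1e^{-h/2}\le c_1/2$:
$$\|W^\top W-pI\|\le C_1\sqrt{ph},\qquad\|S\|\le C_1\sqrt{ph},\qquad\big|\|g\|^2-p\big|\le C_1\sqrt{pr},$$
$$\|(I-Q)W\|+\|\chi_k^\top QW\|+\|\theta_k\|\le C_1\sqrt m,\qquad\sigma_{\min}\big(Q_k[\xi_k,W_k]\big)\ge\sqrt\tau/2 .$$
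They imply $\|pI-W^\top QW\|\le C_1(\sqrt{ph}+m)\le p/2$. Therefore $\|\gamma\|\le C_1\sqrt{h/p}\le1$ and
$$\|p\gamma-S\|=\|(pI-W^\top QW)\gamma\|\le C_1\omega\sqrt{mh}.$$
They also give $\|g\|\le2\sqrt p$, so by the definition of $\varepsilon_k$,
$$\big\|\,\|g\|^2t\widehat\beta_k-g_k\big\|\le2\sqrt\tau\,\varepsilon_k .\tag{13}$$

Worker $k$ knows $\Gamma=Q_k[u_k,W_k]=Q_k[\xi_k,W_k]$, and $Q_kg_k=\Gamma\,(1,-\gamma^\top)^\top$. Let $(y_0,y)\in\mathbb R\times\mathbb R^h$ be the least squares coefficients of $t\widehat\beta_k$ on $\Gamma$. By (13), $\|g\|^2(y_0,y)$ lies within $4\varepsilon_k$ of $(1,-\gamma)$. If $\varepsilon_k\le1/8$, it follows that $\|{-y/y_0}-\gamma\|\le16\varepsilon_k$. Thus $\widehat S=-py/y_0$, set to zero if $y_0=0$, satisfies (12).

Finally, $\chi_k^\top g=\theta_k-\chi_k^\top QW\gamma$, and the last term has norm at most $C_1\omega\sqrt m$. Since $|p/\|g\|^2-1|\le C_1\omega$, inequality (13) shows that $\widehat\theta=pt\,\chi_k^\top\widehat\beta_k$ satisfies (12). ∎

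**Proof of Theorem 3.** Fix a worker $k$. In each case we apply Lemma 8 with a $\sigma$-field $\mathcal F$ containing everything that this worker knows. For the fourth moments we use that a centred Gaussian vector satisfies $\mathbb E\|V\|^4\le3(\mathbb E\|V\|^2)^2$. In (b) and (c) this is applied first in $W$ and then in $\xi$.

*(a) No messages.* Let $\mathcal F$ be generated by $X_k$ and the public information, and take $V=\theta_k$. Since $W$ is independent of $(u,\xi)$, we have $\mathbb E[V\mid\mathcal F]=\mu_k$. By (10) and (11), the mean conditional variance is at least $0.4m-1$. Lemma 8 therefore applies with $s^2=m$. For small $\omega$, (12) gives $\varepsilon_k\ge c\sqrt{r/\tau}$ with probability at least $c_1/2$.

*(b) Projections.* Let $P$ be the block-diagonal projection which vanishes on block $k$ and, on each other block $l$, projects onto the orthogonal complement of the columns of $\Pi_l$. Its rank is at least $(K-1)\tau/2\ge p/4$.

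Let $\mathcal F$ be generated by the public information, $w$, $\xi$ and $(I-P)W$. These determine $X_k$ and all the messages. Take $V=W^\top PQ\xi$. Then $S-V$ is $\mathcal F$-measurable, $\mathbb E[V\mid\mathcal F]=0$, and
$$\mathbb E\|V\|^2=h\,\mathbb E\operatorname{tr}(PQ)\ge h(p/4-m).$$
Lemma 8 applies with $s^2=ph$. By (12), $\varepsilon_k\ge c\sqrt{r/p}$ with probability at least $c_1/2$.

*(c) Arbitrary messages.* Let $\mathcal F_0$ be generated by the public information, $w$, $\xi$, $W_k$ and all the $Q_lW_l$. Let $\mathcal F$ also contain the messages. Take $V=\sum_{l\ne k}Z_l^\top\theta_l$. By (9), $S-V$ is $\mathcal F_0$-measurable.

Given $\mathcal F_0$, the matrices $Z_l$ with $l\ne k$ are independent and standard Gaussian. By (10),
$$\mathbb E\|V\|^2\ge0.4(K-1)mh\ge Kmh/5,\qquad\mathbb E\|V\|^4\le9(Kmh)^2 .$$

The message $M_l$ is a function of $(\mathcal T_l,Z_l)$. Hence $\mathbb E[Z_l\mid\mathcal F]$ equals $\widehat Z_l:=\mathbb E[Z_l\mid\mathcal T_l,M_l]$, and these matrices are independent and centred given $\mathcal F_0$. Given $\mathcal T_l$, the matrix $\widehat Z_l$ is independent of $\theta_l$, and Lemma 7 bounds its mean squared Frobenius norm by $2b\ln2$. With (11), this yields
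$$\mathbb E\|\mathbb E[V\mid\mathcal F]\|^2=\sum_{l\ne k}\mathbb E\|\widehat Z_l^\top\theta_l\|^2\le2b\ln2\sum_{l\ne k}\mathbb E\big(1+\|\mu_l\|^2\big)\le3Kb .$$
If $b\le mh/30$, Lemma 8 applies with $s^2=Kmh$. Since $mh$ is of order $r^2$, for small $\omega$ inequality (12) gives $\varepsilon_k\ge c\sqrt K\,r/p$ with probability at least $c_1/2$.

*Conclusion.* In each case, let $\varepsilon$ be the lower bound just obtained. The fraction of workers with $\varepsilon_k\ge\varepsilon$ has mean at least $c_1/2$. It is therefore at least $c_1/4$ with probability at least $c_1/4$. On that event,
$$\frac{\|t\widehat\beta-\beta^\circ\|^2}{\|\beta^\circ\|^2}=\frac1K\sum_k\varepsilon_k^2\ge\frac{c_1}4\varepsilon^2 .$$
Choose $t$ so large that $\|t\beta^{\rm rr}-\beta^\circ\|\le\frac14\sqrt{c_1}\,\varepsilon\|\beta^\circ\|$, for all three values of $\varepsilon$, outside an event of probability $c_1/16$. This choice does not depend on the protocol. By the triangle inequality and the first claim of Lemma 9, the error bound and the leverage bound hold together with probability at least $c_1/8$. ∎

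## SI.2 Supporting results

**Lemma 10.**

(i) *(Matrix Bernstein: Tropp, 2012, Theorem 1.4; without replacement by Gross and Nesme, 2010.)* Sample $M_1,\dots,M_s$ uniformly without replacement from a finite family of symmetric $r\times r$ matrices with mean zero and norms at most $\kappa$. If $\|s\,\mathbb EM_1^2\|\le\kappa$, then for $0\le x\le1$,
$$\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge x\Big)\le2r\,e^{-3x^2/(8\kappa)} .$$

(ii) *(Rademacher series: Tropp, 2012, Theorem 1.5.)* If $M_1,\dots,M_K$ are fixed $r\times r$ matrices of norm at most $a$, then
$$\mathbb P\Big(\Big\|\sum_k\epsilon_kM_k\Big\|\ge x\Big)\le2r\,e^{-x^2/(2Ka^2)}.$$
Consequently $\|\sum_k\epsilon_kM_k\|_{L^q}\le Ca\sqrt{Kq}$ for $q\ge\log_2(2r)$.

(iii) *(Davidson and Szarek, 2001, Theorem II.13.)* For $N\ge h$, all singular values of an $N\times h$ standard Gaussian matrix lie within $\sqrt h+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.
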